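\documentclass[11pt,leqno]{article}

\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\score}{\mathit{score}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\vote}[1]{\langle #1\rangle}
\newcommand{\nR}{\textbf{R}}
\newcommand{\nP}{\textbf{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\begin{document}

\title{Control Complexity in Fallback Voting\\
with Short Ballots and with Complete Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fallback voting, every voter ranks the candidates he or she approves of.
The system is known to be resistant to 20 of the 22 standard types of
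electoral control in the unique-winner model. That result, however, lets
ballots have arbitrary lengths. We determine which resistances remain when
voters must rank all candidates, and which remain when they may rank only a
fixed number of them.

With complete ballots, fallback voting is Bucklin voting, for which 19
resistances were known. We show that the remaining open problem, destructive
control by partition of voters with ties promoting, is $\np$-complete, so all
20 resistances hold for complete ballots. For ballots of length at most
$\ell$, we classify each of the 22 control problems, for every fixed $\ell$,
as being in $\p$ or $\np$-complete. Unless $\p=\np$, the number of
resistances is exactly 0 for $\ell=1$, is 1 for $\ell=2$, is 17 for $\ell=3$,
and is 18 for every fixed $\ell\geq 4$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Whoever organizes an election, be it among people or among software agents,
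often has a say in who runs, who votes, and how the election is divided into
rounds or districts. Using this power to influence the result is called
\emph{electoral control}. Bartholdi, Tovey, and Trick~\cite{BTT92} proposed to
ask how hard it is, computationally, for such a ``chair'' to make a given
candidate win. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} asked the
same about keeping a given candidate from winning. This line of work has led
to a standard list of 22 control types. An election system resists a type if
control of that type can change the outcome but deciding whether it will
succeed is $\np$-hard.

Fallback voting is due to Brams and Sanver~\cite{BS09}. Erd\'elyi, Piras, and
Rothe~\cite{EPR10a} proved that it resists 19 of the 22 types and that two of
the other three control problems are in~$\p$. The last type was later shown to
be a resistance too~\cite{EPR11}. The most comprehensive account is that of
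Erd\'elyi, Fellows, Rothe, and Schend~\cite{EFRS15}, which contains all 20
resistances along with $\mathrm{W}[2]$-hardness results for adding and
deleting candidates or voters.

These 20 resistances are statements about elections in which each voter may
rank as many or as few candidates as he or she likes. The rules of an election
often prescribe the format of a ballot, and a hardness result need not survive
such a restriction. We study the two most common formats.

The first requires \emph{complete} ballots, which turns fallback voting into
Bucklin voting. Control in Bucklin voting has been studied since
2010~\cite{EPR10b}, and 19 of the 20 resistances are known to hold for
it~\cite{EFRS15}. The exception is destructive control by partition of voters
with ties promoting. It is left open in~\cite{EFRS15} and, to our knowledge,
has not been settled since. We prove it $\np$-complete.

The second format allows \emph{at most $\ell$} candidates on a ballot, for a
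constant~$\ell$. We determine the complexity of all 22 problems for
every~$\ell$. Three names per ballot already give 17 resistances, and four
give~18. The other two resistances, to constructive control by deleting
candidates and to destructive control by partition of voters with ties
eliminating, need ballots of unbounded length: Both problems are in $\p$ for
every fixed~$\ell$. With two names per ballot, 21 of the problems are in~$\p$,
while constructive control by partition of voters with ties promoting is
$\np$-complete.

The work closest to this second part is that of Lin~\cite{Lin10}. He shows
that, in $k$-approval elections, constructive control by adding voters becomes
hard at $k=4$ and by deleting voters at $k=3$, and he solves the cases just
below these thresholds by matching techniques. We find the same thresholds for
these two types. Our two reductions for them are routine adaptations of those
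in~\cite{HHR07,Lin10}, and we also use matchings. The algorithms need more,
since the majority threshold of fallback voting moves when the electorate
changes. We deal with this by means of the rounding argument of Beck and
Fiala~\cite{BF81}. Truncated ballots have also been studied for
manipulation~\cite{ML15}. Recent work of Chavrimootoo et al.~\cite{CCF26} on
Bucklin and fallback voting addresses a different question, namely which
control problems coincide as sets.

Section~\ref{sec:preliminaries} defines the control problems and the voting
system. Section~\ref{sec:results} states the classification and proves it,
first for candidate control and then for voter control.
Section~\ref{sec:conclusions} closes with some open questions.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Elections and Electoral Control}

An election $(C,V)$ consists of a finite candidate set $C$ and a list $V$ of
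votes over~$C$. Votes are unweighted and are listed one by one. For
$F\subseteq C$, we write $(F,V)$ for the election obtained by erasing the
candidates outside $F$ from all votes. The number of votes does not change
when this is done.

We use the control problems of \cite{BTT92,HHR07} in the form given
in~\cite{EPR10a}. Every instance names a distinguished candidate. In
\emph{constructive} control the question is whether the chair can make this
candidate the unique winner. In \emph{destructive} control it is whether the
chair can ensure that this candidate is not the unique winner. The chair has
one of the following eleven actions available.
\begin{description}
\item[Adding candidates (two variants):] Candidates from a given set of
spoilers are added to the qualified candidates. Their number is either
unlimited or at most a given~$k$.
\item[Deleting candidates:] At most $k$ candidates other than the
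distinguished one are removed.
\item[Partition of candidates (four variants):] The chair splits $C$ into
$C_1$ and~$C_2$. With \emph{run-off}, the candidates promoted from $(C_1,V)$
and from $(C_2,V)$ meet in a final round. Without run-off, those promoted from
$(C_1,V)$ meet all of~$C_2$. In model TP (``ties promote''), all winners of a
subelection are promoted. In model TE (``ties eliminate''), only a unique
winner is.
\item[Adding voters:] At most $k$ votes from a given list $V'$ of unregistered
votes are added to the registered votes~$V$.
\item[Deleting voters:] At most $k$ votes are removed.
\item[Partition of voters (two variants):] The chair splits $V$ into $V_1$
and~$V_2$. The candidates promoted from $(C,V_1)$ and from $(C,V_2)$, in model
TE or TP, meet in a final round.
\end{description}
Final rounds use all votes in~$V$. A part of a partition may be empty.

Consider a class of admissible ballots. On this class, a system is
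\emph{susceptible} to a control type if, in some instance, the chair's goal is
not met initially but can be reached by a control action. A susceptible system
is \emph{resistant} if the control problem restricted to the class is
$\np$-hard, and \emph{vulnerable} if it is in~$\p$. All control problems in
this paper are clearly in~$\np$, so each resistance is an $\np$-completeness
result.

\subsection{Fallback Voting}

A vote, or ballot, is a sequence $\vote{x_1\ x_2\ \cdots\ x_j}$ of $j\geq 0$
distinct candidates, best first. It \emph{approves} of these candidates and of
no others, and $j$ is its \emph{length}. It is \emph{complete} if it lists
every candidate. A set of candidates inside a vote stands for its members in a
fixed order. Restrictions on ballots apply to the whole instance, including
spoiler candidates and unregistered votes.

The \emph{level~$i$ score} $\score^i(x)$ of a candidate $x$ is the number of
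votes that have $x$ among their first $i$ positions. The \emph{approval score}
$\score(x)$ is the number of votes that approve of~$x$, and $\score_U(x)$ is
this number within a list $U$ of votes. In an election $(C,V)$, we say that
$x$ has a \emph{level~$i$ majority} if $\score^i(x)>\|V\|/2$, and that $x$ is
a \emph{majority candidate} if $\score(x)>\|V\|/2$. The candidates of largest
approval score are the \emph{approval winners}.

\begin{definition}[\cite{BS09}]
\label{def:fv}
If an election has a majority candidate, let $i$ be the first level on which
some candidate has a majority. The fallback winners are then the candidates of
largest level~$i$ score. If there is no majority candidate, the fallback
winners are the approval winners.
\end{definition}

In particular, if there are no votes then every candidate wins.
\emph{Bucklin voting} is fallback voting with complete ballots.

It helps to rephrase the definition. Let $\lambda(x)$ be the first level on
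which $x$ has a majority, with $\lambda(x)=\infty$ if there is none, and put
$\score^\infty=\score$. We say that $x$ \emph{stands higher} than $y$ if
$\lambda(x)<\lambda(y)$, or if $\lambda(x)=\lambda(y)=i$ and
$\score^i(x)>\score^i(y)$. The winners are the candidates of highest standing.
The standing of a candidate depends only on his or her own level scores and on
the number of votes.

\begin{proposition}
\label{prop:basic}
Let $(C,V)$ be an election.
\begin{enumerate}
\item\label{basic:restrict} Removing candidates does not change the approval
scores of the others and does not lower their level scores.
\item\label{basic:below} A candidate who is not a majority candidate stands
lower than every candidate with more approvals.
\item\label{basic:few} If ballots have length at most~$\ell$, there are at
most $2\ell-1$ majority candidates.
\item\label{basic:two} A candidate with a level~1 majority is the unique
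winner. If there is no such candidate and ballots have length at most two,
the winners are the approval winners.
\item\label{basic:drop} If $p$ is the unique winner and $\score(p)<\|V\|/2$,
then $p$ remains the unique winner when one vote that does not approve of $p$
is removed.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two items are immediate from the definitions. The third holds
because the approval scores sum to at most $\ell\|V\|$. For the fourth, at
most one candidate has a level~1 majority, and for ballots of length at most
two the level~2 scores are the approval scores. In the fifth, there is no
majority candidate and $p$ is the unique approval winner. Both facts remain
true after the removal, since $\score(p)\leq(\|V\|-1)/2$.
\end{proof}

We use the first two items without further reference.

\section{Results}
\label{sec:results}

\subsection{Overview}

\begin{table}[t]
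\centering
{\small
\begin{tabular}{|l||c|c||c|c||c|c||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{$\ell=1$} & \multicolumn{2}{c||}{$\ell=2$}
 & \multicolumn{2}{c||}{$\ell=3$} & \multicolumn{2}{c||}{$\ell\geq4$}
 & \multicolumn{2}{c|}{Complete}\\ \cline{2-11}
Control by & C & D & C & D & C & D & C & D & C & D\\ \hline\hline
Adding Candidates (unlimited)
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\ \hline
Adding Candidates (limited)
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\ \hline
Deleting Candidates
 & P & P & \nP & \nP & \nP & \nR & \nP & \nR & R & R\\ \hline
Partition of Candidates, TE
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\
Partition of Candidates, TP
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\ \hline
Run-off Partition of Candidates, TE
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\
Run-off Partition of Candidates, TP
 & P & P & \nP & \nP & \nR & \nR & \nR & \nR & R & R\\ \hline
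Adding Voters
 & P & P & \nP & P & \nP & P & \nR & P & R & P\\ \hline
Deleting Voters
 & P & P & \nP & P & \nR & P & \nR & P & R & P\\ \hline
Partition of Voters, TE
 & P & P & \nP & \nP & \nR & \nP & \nR & \nP & R & R\\
Partition of Voters, TP
 & P & P & \nR & \nP & \nR & \nR & \nR & \nR & R & \nR\\ \hline\hline
Number of entries R
 & \multicolumn{2}{c||}{0} & \multicolumn{2}{c||}{1}
 & \multicolumn{2}{c||}{17} & \multicolumn{2}{c||}{18}
 & \multicolumn{2}{c|}{20}\\ \hline
\end{tabular}}
\caption{Fallback voting with ballots of length at most a fixed $\ell$, and
with complete ballots. C is constructive control, D is destructive control, R
stands for resistance, and P for membership in~$\p$. Boldface marks our
contributions. The elementary case $\ell=1$ is included for completeness, and
the other entries are from \cite{EPR10a,EFRS15}.}
\label{tab:results}
\end{table}

Our main result is the following classification.

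\begin{theorem}
\label{thm:main}
Consider the 22 control types of Section~\ref{sec:preliminaries}, in the
unique-winner model.
\begin{enumerate}
\item With complete ballots, fallback voting is resistant to all types except
destructive control by adding voters and by deleting voters, which are
in~$\p$.
\item For each fixed $\ell\geq1$, each of the 22 control problems for fallback
voting with ballots of length at most $\ell$ is in $\p$ or is $\np$-complete,
as given in Table~\ref{tab:results}. Each $\np$-complete case is a resistance.
\end{enumerate}
\end{theorem}

The first part follows from Theorem~\ref{thm:bucklin} and the earlier results
stated in the appendix as Theorem~\ref{thm:known}. In the second part,
destructive control by adding and by deleting voters is covered by
Theorem~\ref{thm:known}, and the other 20 types are treated below. Hardness
for one length bound implies hardness for all larger bounds, and an algorithm
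for one bound works for all smaller ones.

\subsection{Susceptibility}

One small election covers all control types. It also shows that, for
$\ell\geq2$, every entry P in Table~\ref{tab:results} is a vulnerability.

\begin{lemma}
\label{lem:susceptible}
With ballots of length at most two, fallback voting is susceptible to all 22
control types.
\end{lemma}

\begin{proof}
Take candidates $a$, $b$, and $c$, two votes $\vote{c\ a}$, two votes
$\vote{a}$, and one vote $\vote{b\ c}$. The unique winner is~$a$. Each of the
following actions makes $c$ the unique winner: deleting~$b$; deleting the two
votes $\vote{a}$; partitioning the candidates into $C_1=\{a,c\}$ and
$C_2=\{b\}$; and partitioning the voters so that $V_1$ is a single vote
$\vote{c\ a}$. No ties occur in the subelections. Read backwards, the two
deletions are additions that change the unique winner from $c$ to~$a$. A
change of the unique winner witnesses both constructive and destructive
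susceptibility.
\end{proof}

Hence, to prove a resistance for short ballots, it is enough to prove
$\np$-hardness.

\subsection{Candidate Control}

Our hardness results for candidate control are reductions from the following
$\np$-complete problem~\cite{GJ79}.
\begin{description}
\item[Name:] Independent Set.
\item[Instance:] A graph with vertex set $B$ and edge set $E$, and an integer
$k$ with $1\leq k\leq\|B\|$.
\item[Question:] Are there $k$ pairwise nonadjacent vertices?
\end{description}
As in \cite{HHR07,EPR10a}, a single election with two serious contenders
serves many control types. We will use it again for voter control.

\begin{construction}
\label{con:three}
Given an instance $(B,E,k)$ with $n=\|B\|$ and $m=\|E\|$, put $h=3n+2m+2$ and
$r=3n+2-2k$. Let $C=B\cup D\cup\{c,w\}$, where $D=\{d_1,\ldots,d_r\}$. The
list $V$ has the following $2h$ votes:
\begin{enumerate}
\item for each $d_i\in D$, one vote $\vote{c\ d_i\ w}$;
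\item $h-r$ votes $\vote{c}$;
\item for each $b\in B$, two votes $\vote{w\ b\ c}$;
\item for each edge $\{x,y\}\in E$, two votes $\vote{x\ y\ w}$;
\item for each $x\in B\cup\{w\}$, one vote $\vote{x}$;
\item one vote $\vote{w\ c}$.
\end{enumerate}
\end{construction}

\begin{lemma}
\label{lem:three}
Let $(C,V)$ be as in Construction~\ref{con:three}.
\begin{enumerate}
\item If $X\subseteq B$ is an independent set of size~$k$, then $w$ is the
unique winner of $(X\cup\{c,w\},V)$.
\item If there is no independent set of size~$k$, then $c$ is the unique
winner of $(F,V)$ for every $F\subseteq C$ with $c\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two groups contain $h$ votes in total, and so do the last four. No
member of $B\cup D$ is a majority candidate, whereas $c$ is one. So $c$ is the
unique winner of $(F,V)$ whenever $c\in F$ and $w\notin F$.

Now let $c,w\in F$. Put $X=F\cap B$, and let $e(X)$ be the number of edges
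with both ends in~$X$. In $(F,V)$, candidate $c$ is first in exactly $h$
votes, so nobody has a level~1 majority. On level~2,
\begin{align*}
\score^2(c)&=h+2(n-\|X\|)+1,\\
\score^2(w)&=(r-\|F\cap D\|)+2n+2(m-e(X))+2.
\end{align*}
Thus $c$ has a level~2 majority, and the election is decided by the sign of
\[
\score^2(w)-\score^2(c)=2\bigl(\|X\|-e(X)-k\bigr)+1-\|F\cap D\|.
\]
In the situation of the first part, this difference is~1. For the second part,
note that removing one end of every edge inside $X$ leaves an independent set.
Hence $\|X\|-e(X)\leq k-1$, and the difference is negative.
\end{proof}

\begin{theorem}
\label{thm:candidate-hard}
With ballots of length at most three, fallback voting is resistant to the 13
types of candidate control other than constructive control by deleting
candidates.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:three}, with distinguished candidate $w$ in the
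constructive cases and $c$ in the destructive cases. For adding candidates,
$c$ and $w$ are qualified, $B\cup D$ is the set of spoilers, and the limit, if
there is one, is~$k$. For deleting candidates, the limit is $\|C\|-2$. In each
case, an independent set of size $k$ exists if and only if the chair can
succeed.

From left to right: Let $X$ be such a set and let $F=X\cup\{c,w\}$. By
Lemma~\ref{lem:three}, $w$ is the unique winner of $(F,V)$, and in particular
a majority candidate. The chair can produce $F$ by adding or by deleting
candidates. In the partition cases, the chair takes $C_1=F$ and $C_2=C-F$.
Then $w$ is the only majority candidate in the final round and wins it.

From right to left: If there is no such set, $c$ is the unique winner of every
round in which he or she takes part. In none of the 13 scenarios may $c$ be
deleted, so $c$ ends up as the unique winner whatever the chair does.
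\end{proof}

The fourteenth type behaves differently.

\begin{theorem}
\label{thm:ccdc}
For each fixed~$\ell$, constructive control by deleting candidates in fallback
voting with ballots of length at most $\ell$ is in~$\p$. If $\ell$ is regarded
as a parameter, the problem is $\mathrm{W}[1]$-hard.
\end{theorem}

\begin{proof}
Let $p$ be the distinguished candidate and let $k$ be the limit. If $p$ is not
a majority candidate, then $p$ becomes the unique winner exactly when all
rivals with at least $\score(p)$ approvals are deleted, and it suffices to
count them. If $p$ is a majority candidate, there are at most $2\ell-2$ other
majority candidates, and deleting them makes $p$ the unique winner. So we
accept if $k\geq2\ell-2$. Otherwise we try all sets of at most $k$ candidates.

For the second statement we reduce from Clique, which is $\mathrm{W}[1]$-hard
with respect to the clique size $k\geq2$~\cite{DF95}. Given a graph $(B,E)$
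with $m$ edges, put $q=\binom{k}{2}$. The candidates are $p$, the vertices,
and a set $R$ of $k+1$ further candidates. There are one vote
$\vote{x\ y\ p}$ for each edge $\{x,y\}$, $2m$ votes $\vote{p\ R}$, and
$m+2q-1$ votes $\vote{R}$. The deletion limit is~$k$. Ballots have length at
most $k+2$, and a majority takes $2m+q$ votes.

After a set $Y$ of at most $k$ candidates has been deleted, some member of $R$
is left. The level~1 score of $p$ is $2m$ plus the number of edges inside~$Y$,
which is a majority exactly if $Y$ is a clique of size~$k$. In that case $p$
is the unique winner. Otherwise $p$ stands lower than the first remaining
member of~$R$, whose level~2 score $3m+2q-1$ is a majority and exceeds
$\score(p)=3m$.
\end{proof}

Next we show that the length three in Theorem~\ref{thm:candidate-hard} cannot
be lowered, unless $\p=\np$.

\begin{theorem}
\label{thm:candidate-easy}
With ballots of length at most two, all 14 candidate control problems for
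fallback voting are in~$\p$.
\end{theorem}

\begin{proof}
Let $C$ be the set of all candidates, spoilers included, and let $p$ be the
distinguished candidate. Let $M$ be the set of majority candidates, so that
$\|M\|\leq3$, and put $K=M\cup\{p\}$. For $F\subseteq C$ and $a\in M$, let
$\beta_a(F)$ be the number of votes $\vote{x\ a}$ with $x\in F$. Let $\mu(F)$
be the largest approval score in $F-K$, or $-1$ if $F-K$ is empty. Let
$\Top(F)$ be the set of approval winners of $(F,V)$. Define
\[
\tau(F)=\bigl(\|F\|,\ F\cap K,\ (\beta_a(F))_{a\in M},\ \mu(F)\bigr)
\quad\text{and}\quad
\sigma(F)=\bigl(\tau(F),\ \tau(\Top(F))\bigr).
\]
These take only polynomially many values, and they have the following
properties.
\begin{enumerate}
\item For disjoint $F$ and~$F'$, the value $\tau(F\cup F')$ can be computed
from $\tau(F)$ and $\tau(F')$.
\item From $\tau(F)$ we can tell who, if anyone, has a level~1 majority in
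$(F,V)$, because the level~1 score of $a\in F\cap M$ is
$\score(a)-\beta_a(F)$. We can also tell the largest approval score in $F$ and
whether $\Top(F)=\{p\}$. By Proposition~\ref{prop:basic}(\ref{basic:two}), we
can therefore tell whether $p$ is the unique winner of $(F,V)$.
\item From $\sigma(F)$ we can compute $\tau(W)$, where $W$ is the winner set
of $(F,V)$. Indeed, $W$ consists of the candidate with a level~1 majority if
there is one, and equals $\Top(F)$ otherwise. As $\tau(W)$ includes $\|W\|$,
we also obtain the value of $\tau$ on the set promoted from $(F,V)$, in either
tie-handling model.
\item For $x\notin F$, we can compute $\sigma(F\cup\{x\})$ from $\sigma(F)$
and~$x$. Indeed, comparing $\score(x)$ with the largest approval score in $F$
shows whether $\Top(F\cup\{x\})$ is $\Top(F)$, $\Top(F)\cup\{x\}$, or~$\{x\}$.
\end{enumerate}
By the last property, a dynamic program that places the candidates one at a
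time computes in polynomial time the set of all pairs
$(\sigma(C_1),\sigma(C_2))$ that arise from partitions $(C_1,C_2)$ of~$C$. It
can also force prescribed candidates into~$C_1$.

In the partition problems, such a pair determines $\tau$ of the set of
finalists, and hence whether $p$ is the unique winner. In the adding and
deleting problems, we let $C_1$ be the set of participating candidates and
force into it the qualified candidates or $p$, respectively. Then $\tau(C_1)$
shows both whether the limit is respected and whether $p$ is the unique
winner.
\end{proof}

\subsection{Voter Control}

We first develop the tools for our algorithms. We then treat adding and
deleting voters, partition of voters in model TE, and partition of voters in
model TP, in this order.

Suppose ballots have length at most~$\ell$, and let $H\subseteq C$. The
\emph{$H$-type} of a vote records which members of $H$ it approves of and in
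which positions. There are at most $(\ell+1)^{\|H\|}$ such types. The
\emph{$H$-census} of a list $U\subseteq V$ gives the number of votes of each
$H$-type in~$U$. It determines $\|U\|$ and the scores and standings of the
members of $H$ in $(C,U)$, and likewise in $(C,V-U)$. The censuses of sublists
of $V$ are exactly the nonnegative integer vectors bounded by the census
of~$V$. So if $\ell$ and $\|H\|$ are bounded by constants, all choices of $H$
and of an $H$-census can be enumerated in polynomial time. (Enumerating counts
of vote types is a standard method for elections with a fixed number of
candidates; see, e.g.,~\cite{FHH09}.) The next two lemmas take care of the
candidates outside~$H$.

\begin{lemma}
\label{lem:matching}
The following two problems are in~$\p$.
\begin{enumerate}
\item Given a list of subsets of a set~$Y$, each of size at most two, an
integer~$q$, and integers $g(y)$ and $f(y)$ for each $y\in Y$, is there a
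sublist of exactly $q$ sets in which each $y$ occurs at least $g(y)$ and at
most $f(y)$ times?
\item Given an election $(C,V)$ with ballots of length at most two, a set
$H\subseteq C$ of bounded size, an $H$-census, and integers $g(x)$ and $f(x)$
for each $x\in C-H$, is there a list $U\subseteq V$ with this census such that
$g(x)\leq\score_U(x)\leq f(x)$ for all $x\in C-H$?
\end{enumerate}
\end{lemma}

\begin{proof}
The first problem reduces in a standard way to finding a subgraph with
prescribed degrees. Let $L$ be the length of the list. After tightening the
bounds and rejecting if they are inconsistent, we may assume
$0\leq g(y)\leq f(y)\leq L$. Add two new elements to~$Y$, each with bounds $0$
and~$L$, and use them to fill up every set to size two. The sets are now the
edges of a multigraph on~$Y$. Join a further vertex $y^*$ to each $y\in Y$ by
$f(y)-g(y)$ parallel edges. The required sublist exists if and only if some
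subgraph has degree $f(y)$ at each $y\in Y$ and degree $\sum_{y\in Y}f(y)-2q$
at~$y^*$. This can be tested by Theorem~\ref{thm:factor}.

For the second problem, create one new element for each $H$-type whose votes
approve of some member of~$H$. Set both bounds of this element to the number
that the census prescribes for the type. Represent each vote by the set of its
approved candidates outside~$H$, together with the element for its type if
there is one. These sets have size at most two. Let $q$ be the total number of
votes in the census, which fixes the count of the one remaining type, and
apply the first part.
\end{proof}

For longer ballots, bounds on the scores give rise to hard packing problems.
However, if the intended winner is approved by at least half of the voters,
then all but a constant number of the bounds are far from tight, and a
fractional solution is good enough.

\begin{lemma}
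\label{lem:dense}
For each fixed~$\ell$, the following problem is in~$\p$. Given an election
$(C,V)$ with ballots of length at most~$\ell$, a list $R\subseteq V$, a
candidate~$p$, and an integer~$N$, is there a list $U$ with
$R\subseteq U\subseteq V$ and $\|U\|=N$ such that $\score_U(p)\geq N/2$ and
$p$ is the unique winner of $(C,U)$?
\end{lemma}

\begin{proof}
If $N\leq8\ell$, try all lists of $N$ votes. Assume $N>8\ell$. Go through all
sets $H$ with $p\in H$ and $\|H\|<4\ell$. For each, go through all
$H$-censuses of $N$ votes under which $p$ has at least $N/2$ approvals and
stands higher than every other member of~$H$. Write $n_\theta$ for the number
of votes of type $\theta$ in the census. Accept if, for one of these choices,
the following linear program in variables $y_v\in[0,1]$, $v\in V$, is
feasible:
\begin{align*}
y_v&=1 &&\text{for each } v\in R,\\
\sum_{v\text{ of type }\theta}y_v&=n_\theta
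  &&\text{for each $H$-type }\theta,\\
\sum_{v\text{ approves of }x}y_v&\leq N/4 &&\text{for each }x\in C-H.
\end{align*}
This takes polynomial time.

If a list $U$ as required exists, take $H=\{x\in C\mid\score_U(x)>N/4\}$. This
set contains $p$ and has fewer than $4\ell$ members. The characteristic vector
of $U$ is feasible for the census of~$U$, so the algorithm accepts.

Conversely, let $y$ be feasible. We round it by the method of Beck and
Fiala~\cite{BF81}. Call a vote $v$ \emph{fractional} if $0<y_v<1$, and suppose
there are $\varphi>0$ fractional votes. Since each $n_\theta$ is an integer, a
type with a fractional vote has at least two of them. So at most $\varphi/2$
types have fractional votes. Call $x\in C-H$ \emph{crowded} if more than
$2\ell$ fractional votes approve of~$x$. At most
$\ell\varphi/(2\ell+1)<\varphi/2$ candidates are crowded. Keeping the sums of
all types and of all crowded candidates unchanged thus imposes fewer than
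$\varphi$ linear equations on the $\varphi$ fractional variables. We can
therefore move these variables along a line, preserving those sums, until one
of them first reaches $0$ or~$1$. Repeat this until $y$ is integral.

The result is the characteristic vector of a list $U\supseteq R$ with the
chosen census. The sum of a candidate $x\notin H$ does not change while $x$ is
crowded. Afterwards at most $2\ell$ of its variables change, each by less than
one. Hence
\[
\score_U(x)\leq N/4+2\ell<N/2\leq\score_U(p),
\]
and $x$ stands lower than~$p$. So do the other members of~$H$, by the choice
of the census.
\end{proof}

Several of our reductions start from the following $\np$-complete
problem~\cite{Gon85}.
\begin{description}
\item[Name:] Restricted Exact Cover by Three-Sets (RX3C).
\item[Instance:] A set $B$ of $3m$ elements, $m\geq3$, and three-element sets
$S_1,\ldots,S_{3m}\subseteq B$ such that each element lies in exactly three of
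them.
\item[Question:] Is there an exact cover, that is, a choice of $m$ of the sets
whose union is~$B$?
\end{description}
Note that $m$ of the sets form an exact cover if and only if they are pairwise
disjoint.

\begin{theorem}
\label{thm:add-delete}
In fallback voting with ballots of length at most~$\ell$,
\begin{enumerate}
\item constructive control by adding voters is in $\p$ for $\ell\leq3$ and is
$\np$-complete for $\ell\geq4$, and
\item constructive control by deleting voters is in $\p$ for $\ell\leq2$ and
is $\np$-complete for $\ell\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ be the distinguished candidate and let $k$ be the limit.

\emph{Adding voters, $\ell\leq3$.} For each $j$ with
$0\leq j\leq\min(k,\|V'\|)$ we run two tests. The first uses
Lemma~\ref{lem:dense}, with $R$ the registered votes, to check whether some
$j$ added votes make $p$ the unique winner with at least $(\|V\|+j)/2$
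approvals. The second is run only if $t=\score_V(p)+j$ is less than
$(\|V\|+j)/2$. It checks whether there are $j$ unregistered votes, all
approving of~$p$, that give each $x\neq p$ at most $t-1-\score_V(x)$
approvals. Each such vote approves of at most two rivals, so the first part of
Lemma~\ref{lem:matching} applies. If either test succeeds, so can the chair.

Conversely, take a successful action that adds as few votes as possible. If at
least half of the resulting votes approve of~$p$, the first test succeeds. If
not, then all added votes approve of~$p$, by minimality and
Proposition~\ref{prop:basic}(\ref{basic:drop}). As $p$ is then the unique
approval winner, the second test succeeds.

\emph{Deleting voters, $\ell\leq2$.} Go through all sets $H\ni p$ of size at
most four and all $H$-censuses of $N\geq\|V\|-k$ votes under which $p$ stands
higher than every other member of~$H$. Let $t$ be the approval score of $p$
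under the census. Use Lemma~\ref{lem:matching} to look for a list $U$ with
this census in which every $x\notin H$ has at most
$\min(\lfloor N/2\rfloor,t-1)$ approvals. For any such~$U$, the unique winner
of $(C,U)$ is~$p$. Conversely, if $U$ is the list of remaining votes after a
successful action, it meets these conditions when $H$ consists of $p$ and the
majority candidates of $(C,U)$.

\emph{Adding voters, $\ell=4$.} Given an RX3C instance, let $C=B\cup\{p\}$ and
$k=m$. Register $m-2$ votes $\vote{b}$ for each $b\in B$. The unregistered
votes are $\vote{p\ S_i}$, $1\leq i\leq3m$. No score can exceed $2m-2$, which
is at most $3m(m-2)/2$, so there never is a majority candidate. If $j\leq m$
votes are added and the most frequent element of $B$ occurs in $u$ of them,
then $p$ is the unique winner exactly if $j>m-2+u$. Since $u\geq1$ unless
$j=0$, this means $j=m$ and $u=1$, that is, the added votes form an exact
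cover.

\emph{Deleting voters, $\ell=3$.} Let $C=B\cup\{p\}$ and $k=m$. There are
three votes $\vote{p}$ and one vote $\vote{S_i}$ for each~$i$. Every candidate
has three approvals and at least nine votes remain, so there never is a
majority candidate. Deleting the votes of an exact cover makes $p$ the unique
winner. Conversely, $p$ can be the unique winner only if every $b\in B$ loses
an approval, and at most $m$ deletions achieve this only if they form an exact
cover.
\end{proof}

We turn to partition of voters in model~TE.

\begin{theorem}
\label{thm:ccpv-te}
In fallback voting with ballots of length at most~$\ell$, constructive control
by partition of voters in model TE is in $\p$ for $\ell\leq2$ and is
$\np$-complete for $\ell\geq3$.
\end{theorem}

\begin{proof}
Let $\ell\leq2$ and let $p$ be the distinguished candidate. Go through all
sets $H\ni p$ of size at most eleven and all $H$-censuses for~$V_1$. For
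$i\in\{1,2\}$, the census determines $N_i=\|V_i\|$ and the set $T_i$ of those
members of $H$ who stand highest in $(C,V_i)$. If they are majority candidates
of $(C,V_i)$, put $u_i=\lfloor N_i/2\rfloor$. Otherwise, let $t_i$ be their
common approval score in~$V_i$, and put $u_i=t_i-1$ if $\|T_i\|=1$ and
$u_i=t_i$ if $\|T_i\|>1$. Consider the conditions
\begin{equation}
\label{eq:te}
\score_V(x)-u_2\leq\score_{V_1}(x)\leq u_1
\qquad\text{for all }x\in C-H.
\end{equation}
They say that no candidate outside $H$ has more than $u_i$ approvals in~$V_i$.
If they hold, then $(C,V_i)$ promotes the member of $T_i$ when $\|T_i\|=1$,
and promotes nobody otherwise. We accept if $p$ is the unique winner of the
final round so obtained and some $V_1$ with the given census
satisfies~\eqref{eq:te}. The latter is checked by Lemma~\ref{lem:matching}.

No successful partition is missed. Given one, let $H$ consist of~$p$, the
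majority candidates of both subelections, and two winners of each subelection
(one, if it has only one). Then $\|H\|\leq1+6+4$, and \eqref{eq:te} holds.

For $\ell=3$ we reduce from RX3C. Let $C=B\cup\{a,a',c,p\}$, with $p$
distinguished. There are $5m+6$ votes:
\begin{enumerate}
\item for each $i$, $1\leq i\leq3m$, one vote $\vote{S_i}$;
\item two votes $\vote{p}$ and two votes $\vote{c}$;
\item $m+1$ votes $\vote{a\ a'\ c}$ and $m+1$ votes $\vote{a'\ a\ c}$.
\end{enumerate}
We show that an exact cover exists if and only if the chair can succeed.

From left to right: Let $V_1$ consist of the $m$ votes of an exact cover, both
votes $\vote{p}$, and one vote $\vote{c}$. In $V_1$, candidate $p$ has two
approvals and everybody else has at most one, so $p$ is promoted. Among the
$4m+3$ votes of~$V_2$ nobody has a level~1 majority, and $a$ and $a'$ tie for
the win on level~2 with score $2m+2$. Hence $p$ is the only finalist.

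From right to left: We may assume that $p$ is the unique winner of $(C,V_1)$.
Every rival then has fewer approvals than $p$ in~$V_1$. This is clear if $p$
is not a majority candidate there, and otherwise it holds because no vote
approves of both $p$ and a rival. So the sets whose votes lie in $V_1$ are
pairwise disjoint, and at most one vote in $V_1$ approves of~$c$. Suppose
there are fewer than $m$ such sets. Then $\|V_1\|\leq m+2$ and
$\|V_2\|\geq4m+4$. In~$V_2$, candidate $c$ has at least $2m+3$ approvals,
while everybody else has at most $2m+2$ and so is not a majority candidate.
Thus $c$ is promoted and defeats $p$ in the final round, a contradiction.
Hence $V_1$ contains an exact cover.
\end{proof}

A chair with a destructive goal may try to stop the distinguished candidate in
the first round. For short ballots, this possibility is easy to check.

\begin{lemma}
\label{lem:eliminate}
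For each fixed~$\ell$ and each of the models TE and TP, one can decide in
polynomial time, given an election with ballots of length at most $\ell$ and a
candidate~$p$, whether the voters can be partitioned so that $p$ is promoted
from neither subelection.
\end{lemma}

\begin{proof}
Candidate $p$ fails to be promoted from $(C,V_i)$ exactly if some $d_i\neq p$
stands at least as high as $p$ there (in model TE) or higher than $p$ (in
model TP). It is enough to try all $d_1$ and $d_2$ and all
$\{p,d_1,d_2\}$-censuses for~$V_1$.
\end{proof}

\begin{theorem}
\label{thm:dcpv-te}
For each fixed~$\ell$, destructive control by partition of voters in model TE
is in $\p$ for fallback voting with ballots of length at most~$\ell$.
\end{theorem}

\begin{proof}
Let $p$ be the distinguished candidate. Call $d\neq p$ \emph{dangerous} if $p$
is not the unique winner of $(\{p,d\},V)$. In model TE there are at most two
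finalists. So the chair succeeds if and only if $p$ is not promoted or a
dangerous candidate is promoted. Lemma~\ref{lem:eliminate} handles the first
possibility.

For the second, we must decide for each dangerous $d$ whether $d$ is the
unique winner of $(C,U)$ for some $U\subseteq V$. By
Proposition~\ref{prop:basic}(\ref{basic:drop}), a smallest such $U$ satisfies
$\score_U(d)\geq\|U\|/2$. It therefore suffices to apply Lemma~\ref{lem:dense}
to~$d$, with $R=\emptyset$ and each $N\leq\|V\|$.
\end{proof}

Model TP remains. Here many candidates can reach the final round together, and
this makes constructive control hard even for ballots of length two. In the
next construction, the chair has to arrange a large tie in one subelection, in
order to keep a rival $d$ from a level~1 majority in the final round.

\begin{construction}
\label{con:two}
Given an RX3C instance, let $B'=\{b'\mid b\in B\}$ be a copy of~$B$. Put
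$\Gamma=\{o\}\cup\{a_j,u_j,v_j\mid1\leq j\leq3\}$ and
$Q=B'\cup\Gamma\cup\{y\}$. The candidate set is
\[
C=B\cup Q\cup\{s_1,\ldots,s_{3m}\}\cup\{d,e,p\}.
\]
The first five groups of votes are:
\begin{enumerate}
\item for each $i$, $1\leq i\leq3m$, and each $b\in S_i$, one vote
$\vote{s_i\ b}$;
\item for each $b\in B$, two votes $\vote{b'\ b}$ and one vote $\vote{b'}$;
\item for each $j$, $1\leq j\leq3$, one vote each of $\vote{o\ a_j}$,
$\vote{a_j\ u_j}$, and $\vote{a_j\ v_j}$, and two votes $\vote{u_j\ v_j}$;
\item three votes $\vote{p}$;
\item for each $i$, $1\leq i\leq3m$, one vote $\vote{s_i\ d}$, and for each
$q\in Q$, $2m+1$ votes $\vote{q\ d}$.
\end{enumerate}
Let $n$ be the number of these votes and put $h=13n$. The last group brings
the total to $2h$:
\begin{enumerate}
\setcounter{enumi}{5}
\item $h-2m-2n$ votes $\vote{d\ e}$, $2n$ votes $\vote{d\ p}$, and $h+2m-n$
votes $\vote{e\ p}$.
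\end{enumerate}
\end{construction}

The third group lists the edges of the familiar cubic multigraph on ten
vertices that has no perfect matching. Since $n>2m+3$, we have
\begin{equation}
\label{eq:two}
\score(e)=23n>\score(p)=14n+2m+3>14n\geq\score(d),
\end{equation}
and every other candidate has at most $n$ approvals.

\begin{theorem}
\label{thm:ccpv-tp}
In fallback voting with ballots of length at most~$\ell$, constructive control
by partition of voters in model TP is in $\p$ for $\ell=1$ and is
$\np$-complete for $\ell\geq2$.
\end{theorem}

\begin{proof}
Let $p$ be the distinguished candidate. For $\ell=1$, the winners of every
round are its approval winners. Call $x\neq p$ \emph{strong} if
$\score(x)\geq\score(p)$. The chair succeeds exactly if $p$ wins one
subelection, say the first, and no strong candidate wins either. Try all
values $t_1,t_2\in\{0,\ldots,\|V\|\}$ for the winning scores and all choices
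of a winner $a$ of the second subelection. For each candidate~$x$, check
whether $\score(x)=n_1+n_2$ for integers $0\leq n_i\leq t_i$ such that
$n_1=t_1$ if $x=p$, $n_2=t_2$ if $x=a$, and $n_1<t_1$ and $n_2<t_2$ if $x$ is
strong. These checks are independent, as no vote approves of two candidates.

For $\ell=2$, use Construction~\ref{con:two}. We write $W_i$ for the winner
set of $(C,V_i)$ and apply Proposition~\ref{prop:basic}(\ref{basic:two})
throughout. We show that an exact cover exists if and only if $p$ can be made
the unique winner.

From left to right: Let $\{S_i\mid i\in I\}$ be an exact cover. Let $V_1$
consist of the votes $\vote{s_i\ b}$ of the first group with $i\in I$, all
votes of the second, third, and fourth groups, and three votes $\vote{y\ d}$.
These are $12m+21$ votes. They give three approvals to each member of
\[
F=B\cup Q\cup\{s_i\mid i\in I\}\cup\{d,p\}
\]
and none to anybody else, so $W_1=F$. In~$V_2$, candidate $d$ is first in
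$h-2m$ of $2h-12m-21$ votes, so $W_2=\{d\}$. In the final round $(F,V)$,
candidate $d$ gains one first place for each of the $2m$ absent
candidates~$s_i$ and is thus first in exactly half of the votes. Nobody has a
level~1 majority. Since $e\notin F$, the unique winner is $p$
by~\eqref{eq:two}.

From right to left: Let $(V_1,V_2)$ be a successful partition, with
$N=\|V_2\|\geq h$. We proceed in four steps.

First, $e$ is not a finalist. Otherwise $p$ would be first in at most
$2n+3\leq h$ votes of the final round and would have fewer approvals than~$e$.

Second, $W_2=\{d\}$. Suppose that nobody has a level~1 majority in~$V_2$. Then
$V_2$ contains at most $N/2$ votes $\vote{d\ e}$, at most $N/2$ votes
$\vote{e\ p}$, and at most $3n$ other votes. So $e$ has at least $N-3n$
approvals in~$V_2$ and everybody else has at most $N/2+3n$. As $N\geq13n$,
candidate $e$ wins, which we have excluded. Hence somebody has a level~1
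majority in~$V_2$. It is not~$e$, and candidates other than $d$ and $e$ are
first in at most $n$ votes. So it is~$d$.

Third, $W_1$ contains all of $Q$ and at least $m$ of the candidates~$s_i$.
Indeed, the level~1 score of $d$ in the final round is $h-2m$ plus the number
of votes in the fifth group whose first candidate is not in~$W_1$. Since $d$
does not win the final round, there are at most $2m$ such votes.

Fourth, we read off an exact cover. As $\|W_1\|>1$, the members of $W_1$ are
the approval winners of $(C,V_1)$. Let $t$ be their common score. We have
$t\geq1$ because $e\notin W_1$. Since $y\in W_1$, the list $V_1$ contains $t$
votes $\vote{y\ d}$. Since $\score_{V_1}(d)\leq t$, it contains no other vote
of the fifth group.

For each~$j$, the scores of $a_j$, $u_j$, and $v_j$ in $V_1$ sum to~$3t$. The
vote $\vote{o\ a_j}$ contributes one to this sum if it lies in~$V_1$, and
every other vote of $V_1$ contributes zero or two. So $\vote{o\ a_j}$ lies in
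$V_1$ if and only if $t$ is odd. Consequently, $t=\score_{V_1}(o)$ is $0$
or~$3$, and thus $t=3$.

Every $b'\in B'$ has score three in~$V_1$, so the whole second group lies
in~$V_1$. Each $b\in B$ can therefore occur in at most one first-group vote
of~$V_1$. On the other hand, each $s_i\in W_1$ has all three of its
first-group votes in~$V_1$. So the sets $S_i$ with $s_i\in W_1$ are pairwise
disjoint. There are at least $m$ of them, and they form an exact cover.
\end{proof}

For the destructive case we borrow an idea from~\cite{EPR10a}: A candidate
with exactly half of the first places is hard to stop in the first round. The
following version of it applies to both of our reductions.

\begin{lemma}
\label{lem:half}
Suppose that, in an election $(C,V)$, candidate $c$ is first in exactly half
of the votes and second in at least one vote. Suppose also that any candidate
who is second in a vote starting with $c$ is among the first two in no other
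vote. Then, for every partition $(V_1,V_2)$ of~$V$, candidate $c$ is the
unique winner of $(C,V_1)$ or of $(C,V_2)$.
\end{lemma}

\begin{proof}
We are done if $c$ has a level~1 majority in one part. Otherwise $c$ is first
in exactly half of the votes of each part. Let $U$ be a part containing a vote
with $c$ in second place. Then $\|U\|\geq2$, nobody has a level~1 majority
in~$U$, and $c$ has a level~2 majority in~$U$. Any other candidate either has
level~2 score at most one, or is among the first two only in votes that do not
start with~$c$. In both cases that candidate has no level~2 majority in~$U$.
\end{proof}

\begin{theorem}
\label{thm:dcpv-tp}
In fallback voting with ballots of length at most~$\ell$, destructive control
by partition of voters in model TP is in $\p$ for $\ell\leq2$ and is
$\np$-complete for $\ell\geq3$.
\end{theorem}

\begin{proof}
Let $\ell\leq2$ and let $p$ be the distinguished candidate. If $p$ is not the
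unique winner of $(C,V)$, then the partition $(V,\emptyset)$ succeeds, since
it promotes everybody. So assume that $p$ is the unique winner. We claim that
the chair can succeed if and only if
\begin{enumerate}
\item[(a)] some partition promotes $p$ from neither subelection, or
\item[(b)] some $d\neq p$ has a level~1 majority in $(\{p,d\},V)$.
\end{enumerate}
Both conditions can be tested in polynomial time, the first by
Lemma~\ref{lem:eliminate}.

From left to right: Suppose $p$ belongs to the set $F$ of finalists but is not
the unique winner of $(F,V)$. Then $p$ has no level~1 majority in $(F,V)$, and
hence none in $(C,V)$. By Proposition~\ref{prop:basic}(\ref{basic:two}), $p$
is the unique approval winner of $(C,V)$, and so of $(F,V)$. It follows that
some $d\neq p$ has a level~1 majority in $(F,V)$, and then also in
$(\{p,d\},V)$.

From right to left: Only (b) needs an argument. Under (b), $p$ has no level~1
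majority in $(\{p,d\},V)$, so as before $p$ is the unique approval winner of
$(C,V)$. With $N=\|V\|$, this gives
$\score(p)\geq\score(d)+1\geq\lfloor N/2\rfloor+2$. At least
$\lfloor N/2\rfloor+1$ votes start with $d$ when restricted to $\{p,d\}$, so
at least $2\lfloor N/2\rfloor+3-N\geq2$ of them also approve of~$p$. Thus $V$
contains two votes $\vote{d\ p}$.

Let $V_1$ be one of these votes, so that $(C,V_1)$ promotes only~$d$. This
partition succeeds unless $(C,V_2)$ promotes both $p$ and some
$e\notin\{p,d\}$. In that case, $p$ and $e$ have the same approval score
in~$V_2$. Now move the second vote $\vote{d\ p}$ to $V_1$ as well. Then $e$
has more approvals than $p$ in~$V_2$. So either $p$ is not promoted, or $p$
has a level~1 majority in $V_2$ and the finalists are just $p$ and~$d$. The
chair succeeds in both cases.

For $\ell=3$, use Construction~\ref{con:three} with distinguished
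candidate~$c$. Suppose $X$ is an independent set of size~$k$, and let $V_1$
consist of the $k+1$ votes $\vote{x}$ with $x\in X\cup\{w\}$. The winner set
of $(C,V_1)$ is $X\cup\{w\}$, and $c$ has a level~1 majority in~$V_2$. By
Lemma~\ref{lem:three}, $w$ is the unique winner of the final round. If there
is no independent set of size~$k$, then under every partition $c$ reaches the
final round by Lemma~\ref{lem:half} and is its unique winner by
Lemma~\ref{lem:three}.
\end{proof}

Finally, we consider complete ballots. The reduction just given, like the one
in~\cite{EPR10a}, lets the chair choose the finalists through a subelection
without a majority candidate. Nonempty subelections of this kind do not exist
in Bucklin voting. Instead, we let the chair build a subelection in which many
candidates are one vote short of a majority, and in which the chosen ones all
receive that vote on the same level. We reduce from the following
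$\np$-complete problem~\cite{GJ79}.
\begin{description}
\item[Name:] Hitting Set.
\item[Instance:] A set $B$ of $m$ elements, nonempty sets
$S_1,\ldots,S_n\subseteq B$, and an integer $k$ with $1\leq k\leq m$.
\item[Question:] Is there a hitting set of size at most~$k$, that is, a set of
at most $k$ elements that meets every~$S_i$?
\end{description}

\begin{construction}
\label{con:bucklin}
Given a Hitting Set instance, put $h=4m+2n+8$. Let
$C=B\cup D\cup G\cup\{c,w,z\}$, where $D=\{d_1,\ldots,d_h\}$ and $\|G\|=m+2$.
The list $V$ has the following $2h$ complete votes, in which the dots stand
for all remaining candidates in any order:
\begin{enumerate}
\item for each $d_i\in D$, one vote $\vote{c\ d_i\ w\ \cdots}$;
\item one vote $\vote{w\ c\ \cdots}$;
\item $2m-k+3$ votes $\vote{z\ c\ \cdots}$;
\item for each $i$, $1\leq i\leq n$, two votes $\vote{z\ S_i\ c\ \cdots}$;
\item $k+2$ votes $\vote{z\ w\ B\ c\ \cdots}$;
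\item for each $b\in B$, two votes $\vote{G\ b\ z\ w\ \cdots}$;
\item one vote $\vote{G\ z\ w\ \cdots}$ and one vote
$\vote{G\ w\ z\ \cdots}$.
\end{enumerate}
\end{construction}

In the final round, the fourth and sixth groups count missed sets and chosen
elements, in the manner of the Hitting Set reductions
in~\cite{BTT92,HHR07,EPR10a}.

\begin{lemma}
\label{lem:bucklin}
Let $(C,V)$ be as in Construction~\ref{con:bucklin}.
\begin{enumerate}
\item If $X$ is a hitting set of size~$k$, then $w$ is the unique winner of
$(X\cup\{c,w,z\},V)$.
\item If there is no hitting set of size at most~$k$, then $c$ is the unique
winner of $(F,V)$ for every $F\subseteq C$ with $c\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in F$. Candidate $c$ is first in the $h$ votes of the first group. If
$w\notin F$ or $z\notin F$, then the second or the third group gives $c$ a
level~1 majority in $(F,V)$. So assume $c,w,z\in F$. Then $c$ is first in
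exactly $h$ votes, and nobody has a level~1 majority.

The displayed part of each vote contains at least two of $c$, $w$, and~$z$.
Hence the first two positions in $(F,V)$ are always filled from the displayed
part. It follows that a member of $D$ has level~2 score at most one. A member
of $B\cup G\cup\{z\}$ gets no level~2 point from the first group and so has
level~2 score at most~$h$.

Put $X=F\cap B$, and let $u$ be the number of indices $i$ with
$S_i\cap X=\emptyset$. Counting group by group, we get
\begin{align*}
\score^2(c)&=h+1+(2m-k+3)+2u,\\
\score^2(w)&\leq h+1+(k+2)+2(m-\|X\|)+2,
\end{align*}
with equality in the second line if $F\cap(D\cup G)=\emptyset$. So $c$ has a
level~2 majority, and the election is decided by the sign of
$\score^2(w)-\score^2(c)$. We have
\[
\score^2(w)-\score^2(c)\leq2(k-\|X\|-u)+1.
\]
In the situation of the first part, equality holds and the difference is~1.
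For the second part, add to $X$ one element from each set that it misses. This
yields a hitting set, so $\|X\|+u\geq k+1$ and the difference is negative.
\end{proof}

\begin{theorem}
\label{thm:bucklin}
Bucklin voting, that is, fallback voting with complete ballots, is resistant
to destructive control by partition of voters in model~TP.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:bucklin} with distinguished candidate~$c$. This
election satisfies the hypotheses of Lemma~\ref{lem:half}. We show that a
hitting set of size at most $k$ exists if and only if the chair can succeed.

From left to right: Since $k\leq m$, there is a hitting set $X$ of size
exactly~$k$. Let $V_1$ consist of the $k+2$ votes of the fifth group and of
$k+2$ further votes, namely one vote $\vote{G\ b\ z\ w\ \cdots}$ for each
$b\in X$ and the two votes of the seventh group. A majority in $V_1$ takes
$k+3$ votes. The first $m+2$ positions hold $B\cup\{w,z\}$ in one half of
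$V_1$ and hold $G$ in the other half, so nobody has a majority up to level
$m+2$. Position $m+3$ holds $c$ in the first half, and in the second half it
holds each member of $X\cup\{w,z\}$ once. On level $m+3$, therefore, the
members of $X\cup\{w,z\}$ have score $k+3$ and all other candidates have score
at most $k+2$. The winner set of $(C,V_1)$ is thus $X\cup\{w,z\}$.

In $V_2=V-V_1$, candidate $c$ is first in $h$ of fewer than $2h$ votes and is
the unique winner. The finalists are $X\cup\{c,w,z\}$, and by
Lemma~\ref{lem:bucklin} the unique winner among them is~$w$.

From right to left: Suppose there is no hitting set of size at most~$k$. Under
every partition, $c$ is a finalist by Lemma~\ref{lem:half}, and $c$ is then
the unique winner by Lemma~\ref{lem:bucklin}.

This proves $\np$-hardness. Lemma~\ref{lem:half}, applied to $(V,\emptyset)$,
shows that $c$ is the unique winner of $(C,V)$ itself. So any yes-instance of
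Hitting Set also gives a witness of susceptibility.
\end{proof}

In this reduction, $c$ either can be made to lose outright or is the unique
winner under every partition. Theorem~\ref{thm:bucklin} therefore also holds
in the nonunique-winner model, where the chair must keep $c$ from being a
winner at all.

\section{Conclusions and Open Questions}
\label{sec:conclusions}

Bucklin voting has all 20 resistances of fallback voting, so none of them
depends on the voters' freedom to leave candidates unranked. A fixed cap on
the length of a ballot does have an effect, which Table~\ref{tab:results}
describes completely. Assuming $\p\neq\np$, every such cap costs at least two
resistances, and a cap of four or more costs only those two. The largest
change occurs between two and three names per ballot, where the number of
resistances rises from one to~17.

Three questions seem natural. First, the degree of the polynomial in
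Theorem~\ref{thm:dcpv-te} grows quickly with~$\ell$. Is destructive control by
partition of voters in model TE fixed-parameter tractable with respect
to~$\ell$, or is it $\mathrm{W}[1]$-hard like the problem in
Theorem~\ref{thm:ccdc}? Second, we have classified short ballots in the
unique-winner model only. Are the thresholds the same in the nonunique-winner
model? Third, our hardness results concern the worst case. It remains to be
seen how the length of ballots affects the difficulty of control in elections
that occur in practice.

\appendix

\section{Earlier Results Used in Section~\ref{sec:results}}

\begin{theorem}[\cite{EPR10a,EFRS15}]
\label{thm:known}
In the unique-winner model, the following hold.
\begin{enumerate}
\item For fallback voting with arbitrary ballots, destructive control by
adding voters and destructive control by deleting voters are in~$\p$.
\item Bucklin voting is resistant to all 14 types of candidate control, to all
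four types of constructive voter control, and to destructive control by
partition of voters in model~TE.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{Tut54,Edm65}]
\label{thm:factor}
Given a loopless multigraph and an integer $f(y)$ for each vertex~$y$, one can
decide in polynomial time whether some set of edges gives every vertex $y$
degree exactly~$f(y)$.
\end{theorem}

\end{document}
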